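# High Confidence Off-Policy Evaluation with Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas, Theocharous, and Ghavamzadeh (2015) bound the expected return of a policy from below using importance weighted returns from several behavior policies. Their inequality, like the sharper bounds of Gaffke and of Zhu and Duchi, needs the weight of each policy to be fixed in advance. We prove a finite-sample inequality in which the weights are computed from the same returns, with no loss of confidence. It assumes only independence and nonnegativity, uses the exact normal quantile, and allows every rule under which a policy's weight is a nonincreasing function of its own returns. We then give a tuning-free bound that, under a Lindeberg condition, attains the width of oracle inverse-variance weighting. No valid bound improves on this width at first order. The two recent bounds can be wider by an unbounded factor, and no rule that learns the weights on held-out data attains it under the same condition.

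## Introduction

This paper shows how one data set can both decide how much to trust each behavior policy and certify the performance of a new policy. Behavior policies can yield estimates of very different variance, so a bound that treats all trajectories alike may be governed by the noisiest ones.

Thomas, Theocharous, and Ghavamzadeh (2015) reduced high confidence off-policy evaluation to bounding the mean of independent nonnegative variables. Their main theorem gives each variable a fixed threshold, which truncates it and determines its weight. They select a common threshold on held-out data, and they leave open how to do this better.

Truncation has since become unnecessary. Vlassis and Thomas (2026) proved the validity of a bound proposed by Gaffke (2005). Ming et al. (2026) showed that it is first-order efficient for bounded i.i.d. data and found pointwise improvements of it. Zhu and Duchi (2026) constructed another valid statistic that is efficient for i.i.d. data. Both statistics are symmetric in the observations, and unequal weights must be supplied from outside the sample. Betting bounds can instead choose each stake from earlier observations (Waudby-Smith and Ramdas 2024), and can reach Gaussian width for bounded data (Martinez-Taboada and Ramdas 2026).

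Weighting by estimated inverse variances is classical (Graybill and Deal 1959), and inverse-variance weights have been used to combine logging policies (Agarwal et al. 2017). For normal samples, Cohen and Sackrowitz (1984) obtained exact tests with data-dependent weights by using weights that are independent of the individual p-values. We know of no earlier distribution-free counterpart for nonnegative data.

Our approach replaces that independence by a one-sided dependence. We compute a Zhu–Duchi p-value for each behavior policy and combine the p-values by the weighted inverse normal method (Lipták 1958). The main new step is a coupling, which shows that the combination stays valid when larger returns can only lower a policy's weight.

The next sections set up the problem, review the earlier inequalities, and prove the new one. We then show that it is first-order optimal and compare it with pooling and with holding out data.

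## Preliminaries

A trajectory $\tau$ has a normalized return $R(\tau)\in[0,1]$. The performance of policy parameters $\theta$ is $\rho(\theta)=\mathbb E[R(\tau)\mid\theta]$. The data are independent trajectories $\tau_1,\dots,\tau_n$. Their indices are partitioned into fixed nonempty groups $I_1,\dots,I_k$, and the $n_j$ trajectories in $I_j$ come from the behavior policy $\theta_j$.

Throughout, $0<\delta\le 1/2$, $\Phi$ is the standard normal distribution function, and
$$z=\Phi^{-1}(1-\delta)\ge0 .$$
We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. The vector $x_{-i}$ is $x$ with entry $i$ deleted, and $x^{i\to u}$ is $x$ with entry $i$ replaced by $u$.

## Generating Estimates of $\rho(\theta)$

For $i\in I_j$, the importance weighted return (Precup, Sutton, and Singh 2000) is
$$X_i=R(\tau_i)\,\frac{\Pr(\tau_i\mid\theta)}{\Pr(\tau_i\mid\theta_j)} .$$
These variables are independent and nonnegative. They satisfy $\mathbb E[X_i]\le\rho(\theta)$, with equality if $\theta_j$ can generate every trajectory that $\theta$ can (Thomas, Theocharous, and Ghavamzadeh 2015, Appendix).

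We use nothing else about them. A statistic $L$ is a *valid* bound if $\Pr(L>\mu)\le\delta$ whenever the $X_i$ are independent and nonnegative with $\mathbb E[X_i]\le\mu$. It may depend on the groups. In the application, $\mu=\rho(\theta)$.

## Concentration Inequality

We first recall three valid bounds.

**Thomas–Theocharous–Ghavamzadeh (TTG) inequality:** For fixed thresholds $c_i>0$, this applies the inequality of Maurer and Pontil (2009) to $\min\{X_i,c_i\}/c_i$. The TTG algorithm uses a common threshold $c$. With $\tilde X_i=\min\{X_i,c\}$, their average $\tilde\mu$, and $n\ge2$, the bound is then
$$\tilde\mu-\sqrt{\frac{2\ln(2/\delta)}{n(n-1)}\sum_{i=1}^n(\tilde X_i-\tilde\mu)^2}-\frac{7c\ln(2/\delta)}{3(n-1)} .\tag{1}$$

**Gaffke's bound:** To test a candidate mean $u>0$, put $y_i=X_i/u-1$. Gaffke's p-value is $p_G(y)=\Pr(\sum_i y_iE_i\le E_0)$, where $E_0,\dots,E_n$ are independent unit exponentials. The bound is the infimum of the candidates that are not rejected at level $\delta$.

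**Zhu–Duchi (ZD) bound:** For a vector $y$ with entries in $[-1,\infty)$, let $\Pi_y(t)=\prod_i(1+ty_i)$, an empty product being $1$. Let $y^*$ be the largest entry and $i^*$ an index attaining it. Set $p(y)=1$ if $y^*\le0$, and otherwise
$$p(y)=\frac{\int_{-1/y^*}^{0}\Pi_{y_{-i^*}}(t)\,dt}{\int_{-1/y^*}^{1}\Pi_{y_{-i^*}}(t)\,dt}.\tag{2}$$
This positive function is coordinatewise nonincreasing and is a valid p-value (Zhu and Duchi 2026, Proposition 4.1 and Theorem 4.2). On binary data it gives the exact binomial test. The bound is again obtained by inversion.

We apply (2) to each behavior policy separately and convert the result into a normal score:
$$Z_j(u)=\Phi^{-1}\Big(1-p\big((X_i/u-1)_{i\in I_j}\big)\Big)\in[-\infty,\infty).$$
It is nonincreasing in $u$.

Call a measurable function $w:[0,\infty)^m\to(0,\infty)$ *cautious at $u$* if
$$(x_i-u)\big(w(x)-w(x^{i\to u})\big)\le0\qquad\text{for all }x\text{ and }i.\tag{3}$$
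Every coordinatewise nonincreasing $w$ is cautious at every $u$.

Our result rests on two observations: **1)** cautious weights need no correction to the critical value, and **2)** for nonnegative data, a cautious weight can estimate the variance. Indeed, if $\mathbb E[X]=\mu$, then $X(X-\mu)$ has expectation $\operatorname{Var}(X)$, and its sign is never opposite to that of $X-\mu$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent nonnegative random variables with $\mathbb E[X_i]\le\mu$, where $\mu>0$. For each $j$, let $W_j=w_j((X_i)_{i\in I_j})$, where $w_j$ is cautious at $\mu$. Then with probability at least $1-\delta$,*
$$\sum_{j=1}^kW_jZ_j(\mu)\le z\,\Big(\sum_{j=1}^kW_j^2\Big)^{1/2}.\tag{4}$$
*In particular, define*
$$W_j(u)=\frac{n_j}{\sqrt{u^2+\big[\sum_{i\in I_j}X_i(X_i-u)\big]_+}},\qquad S(u)=\frac{\sum_jW_j(u)Z_j(u)}{\|W(u)\|}.\tag{5}$$
*Then $\mu_-:=\inf\{u>0:S(u)\le z\}$ is a valid bound.*

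The proof uses three lemmas. The first is the certificate with which Zhu and Duchi prove their Theorem 4.2. For a vector $v$ with entries in $[-1,\infty)$ and $\alpha\in[0,1]$, let
$$h_\alpha(v)=\min\Big\{\alpha\int_0^1\Pi_v(t)\,dt,\ \ (1-\alpha)\int_{-1/v^*}^0\Pi_v(t)\,dt\Big\}.$$
The second integral is read as $\infty$ if $v$ has no positive entry, and $0\cdot\infty=0$.

**Lemma 1** (Zhu and Duchi 2026). *For all $y\in[-1,\infty)^m$ and $\alpha\in[0,1]$,*
$$D_\alpha(y):=\alpha+\sum_iy_i\,h_\alpha(y_{-i})\ \ge\ \mathbf 1\{p(y)\le\alpha\}.$$

The appendix includes a proof. We exploit a further property of this certificate: $h_\alpha(v)$ is a nonnegative *concave* function of $\alpha\in[0,1]$. This controls the joint law of a p-value and a weight.

**Lemma 2.** *Let $X=(X_1,\dots,X_m)$ have independent nonnegative entries with means at most $\mu>0$, and put $Y_i=X_i/\mu-1$. Let $W=w(X)$, where $w$ is cautious at $\mu$ and takes finitely many values. Then there are independent uniform variables $U,V$ on $(0,1)$ and a pair $(P',W')$ with the law of $(p(Y),W)$ such that, almost surely,*
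$$P'\ge U\qquad\text{and}\qquad W'=\omega(U,V),$$
*where $\omega$ is nondecreasing in its first argument and takes values in the range of $w$.*

*Proof.* Let $v_1<\dots<v_r$ be the values of $w$. For $\alpha\in[0,1]$ and $l\le r$, define
$$F_l(\alpha)=\Pr\big(p(Y)\le\alpha,\ W=v_l\big),\qquad H_l(\alpha)=\mathbb E\big[D_\alpha(Y)\mathbf 1\{W\ge v_l\}\big],$$
and let $H_{r+1}=0$. The expectations are finite by independence, since $h_\alpha(v)\le\prod_i(1+|v_i|)$.

*Step 1: convexity.* By (3),
$$Y_i\mathbf 1\{w(X)\ge v_l\}\le Y_i\mathbf 1\{w(X^{i\to\mu})\ge v_l\}.$$
The indicator on the right does not involve $X_i$, and $\mathbb E[Y_i]\le0$. Hence $e_{il}:=\mathbb E[Y_i\mathbf 1\{W\ge v_l\}\mid Y_{-i}]\le0$. It follows that
$$H_l(\alpha)=\alpha\Pr(W\ge v_l)+\sum_i\mathbb E\big[e_{il}\,h_\alpha(Y_{-i})\big]$$
is convex in $\alpha$, and that $H_1(\alpha)\le\alpha$. Lemma 1 gives $H_l-H_{l+1}\ge F_l$.

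*Step 2: splitting the uniform law.* Put $G_1(\alpha)=\alpha$, and let $G_{l+1}$ be the greatest convex minorant of $G_l-F_l$ on $[0,1]$. If $G_l\ge H_l$, then $H_{l+1}$ is a convex minorant of $G_l-F_l$. By induction, therefore, $G_l\ge H_l$ for all $l$. In particular, $G_{r+1}\ge0$.

A greatest convex minorant agrees with the original function at both endpoints, because raising an endpoint value preserves convexity. Since $\sum_lF_l(0)=0$ and $\sum_lF_l(1)=1$, we get $G_{r+1}(0)=G_{r+1}(1)=0$. Convexity now forces $G_{r+1}=0$. So the functions $K_l=G_l-G_{l+1}$ satisfy
$$K_l\ge F_l,\qquad K_l(0)=0,\qquad K_l(1)=F_l(1),\qquad\sum_lK_l(\alpha)=\alpha.\tag{6}$$

Each $K_l$ is also nondecreasing. To see this, fix $b\in(0,1]$ and define
$$\tilde G=\max\{G_{l+1},\,G_l-K_l(b)\}\ \text{ on }[0,b],\qquad\tilde G=G_{l+1}\ \text{ on }[b,1].$$
Both pieces are convex. Also $\tilde G\ge G_{l+1}$ with equality at $b$, so the left slope of $\tilde G$ at $b$ is at most that of $G_{l+1}$. Thus $\tilde G$ is convex. On $[0,b]$ we have $F_l\le F_l(b)\le K_l(b)$, so $\tilde G$ is a minorant of $G_l-F_l$. By maximality, $\tilde G=G_{l+1}$. This says that $K_l\le K_l(b)$ on $[0,b]$.

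*Step 3: the coupling.* The $K_l$ are nondecreasing and sum to the identity, so they and the $G_l$ are Lipschitz. Let $g_l$ be the right derivative of $G_l$ on $(0,1)$. Each $g_l$ is nondecreasing, and $1=g_1\ge\dots\ge g_{r+1}=0$.

Take independent uniforms $U,V$, and set $W'=v_l$ when $g_{l+1}(U)<V\le g_l(U)$. For fixed $V$, this is nondecreasing in $U$. Moreover,
$$\Pr(U\le\alpha,\ W'=v_l)=K_l(\alpha).$$
By (6), $W'$ has the law of $W$, and the law of $U$ given $W'=v_l$ is stochastically no larger than that of $p(Y)$ given $W=v_l$. The quantile coupling on each event $\{W'=v_l\}$ produces $P'$. ■

The remaining problem is Gaussian, and a separation argument solves it.

**Lemma 3.** *Let $\xi$ be a standard normal vector in $\mathbb R^k$. Let $a(x)=(a_1(x_1),\dots,a_k(x_k))$, where each $a_j$ is bounded and nonincreasing. Then*
$$\Pr\big(\langle a(\xi),\xi\rangle>z\|a(\xi)\|\big)\le\delta.$$

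*Proof.* The function $\Omega(x)=\sum_j\int_0^{x_j}a_j(t)\,dt$ is concave, with supergradient $a(x)$. Let $\Omega^*$ be its maximum on the ball $\{x':\|x'\|\le z\}$. For $x'$ in this ball,
$$\Omega(x')\le\Omega(x)+\langle a(x),x'-x\rangle\le\Omega(x)+z\|a(x)\|-\langle a(x),x\rangle .$$
So $\langle a(x),x\rangle>z\|a(x)\|$ implies $\Omega(x)>\Omega^*$. The set $\{\Omega>\Omega^*\}$ is convex and disjoint from the ball. It therefore lies in a half-space $\{x:\langle e,x\rangle\ge z\}$ with $\|e\|=1$, and this half-space has probability $\delta$. ■

*Proof of Theorem 1.* Suppose first that each $w_j$ takes finitely many values. The groups are independent, so we may realize their p-values and weights by $k$ independent applications of Lemma 2. Put $\xi_j=\Phi^{-1}(1-U_j)$. Then $Z_j(\mu)\le\xi_j$, so failure of (4) implies $\langle W,\xi\rangle>z\|W\|$. Given $V_1,\dots,V_k$, the vector $\xi$ is standard normal and $W_j$ is a nonincreasing function of $\xi_j$. Lemma 3 bounds the failure probability by $\delta$.

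In general, replace $w_j$ by $\min\{N,\lceil Nw_j\rceil/N\}$ for a positive integer $N$. This rule is cautious and takes finitely many values. If (4) fails, then all scores are finite, and (4) also fails for the rounded weights when $N$ is large. Fatou's lemma gives the first claim.

In (5), replacing $X_i$ by $u$ removes the term $X_i(X_i-u)$. That term is nonnegative if $X_i>u$ and nonpositive if $X_i<u$, so these weights are cautious at $u$. Since $\mu_->\mu$ implies $S(\mu)>z$, we get $\Pr(\mu_->\mu)\le\delta$. If $\mu=0$, then all observations vanish almost surely and $\mu_-=0$. ■

**Remark 1:** The case $k=1$ is the ZD theorem for $\delta\le1/2$. The appendix shows that in this case $\mu_-$ is at least (1) on every sample and for every $c$. Theorem 1 thus contains the common-threshold TTG inequality, simultaneously over all thresholds.

**Remark 2:** Validity holds for any fixed partition. The variables in a group need not be identically distributed, bounded, or of finite variance. Computing $S(u)$ takes two one-dimensional polynomial integrals per group.

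**Remark 3:** Condition (3) cannot be dropped, and weights built from the ordinary sample variance can fail badly. Take $k$ groups of size $m$, with $X_i=0$ with probability $1/m$ and $X_i=m/(m-1)$ otherwise, so that $\mu=1$. A group with no zeros has sample variance $0$, p-value $(1-1/m)^m<1/e$, and score above $1/3$. Use the weights $(\varepsilon+\text{sample variance})^{-1/2}$. If $J\ge1$ groups have no zeros and no group consists only of zeros, the normalized sum exceeds $\sqrt J/3$ for small $\varepsilon$. Taking $k$ large, then $m$ large, then $\varepsilon$ small makes (4) fail with probability arbitrarily close to one.

## Comparisons

Our comparisons are analytic, and their proofs are in the appendix.

### Optimality and Pooled Bounds

Fix $k$ and $\delta$. Let group $j$ consist of i.i.d. copies of a nonnegative variable $X^{(j)}$ with mean $\mu>0$ and variance $\sigma_j^2\in(0,\infty)$. To cover rare, large returns, we let these laws change with $n$. Assume that, for every $j$ and every $\varepsilon>0$,
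$$\frac{n_j\sigma_j^2}{\mu^2}\to\infty,\qquad\frac1{\sigma_j^2}\,\mathbb E\Big[(X^{(j)}-\mu)^2\,\mathbf 1\big\{|X^{(j)}-\mu|>\varepsilon\sigma_j\sqrt{n_j}\big\}\Big]\to0.\tag{7}$$
The second requirement is Lindeberg's condition. Both hold for fixed laws as the $n_j$ grow. Nothing is assumed about the ratios of the variances or of the sample sizes. Define
$$s_j=\frac{\sigma_j}{\sqrt{n_j}},\qquad s=\Big(\sum_js_j^{-2}\Big)^{-1/2},\qquad\hat\mu=s^2\sum_j\frac{\bar X_j}{s_j^2},\qquad\bar s=\frac1n\Big(\sum_jn_j\sigma_j^2\Big)^{1/2},$$
where $\bar X_j$ is the mean of group $j$. Thus $\hat\mu$ is the inverse-variance estimate of an oracle that knows the variances, and $s$ is its standard error. The pooled mean $\bar X$ has standard error $\bar s$.

**Theorem 2.** *Assume (7), and fix $t>0$.*

*(a) The bound of Theorem 1 satisfies $\mu_-=\hat\mu-zs+o_P(s)$. Hence $\Pr(\mu_->\mu-ts)\to\Phi(t-z)$.*

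*(b) Every sequence of valid bounds $L$ satisfies $\limsup\Pr(L>\mu-ts)\le\Phi(t-z)$.*

*(c) On the pooled sample, Gaffke's bound and the ZD bound both equal $\bar X-z\bar s+o_P(\bar s)$. Every valid $L$ that is pointwise at least one of them satisfies $\Pr(L>\mu-ts)=\Phi(ts/\bar s-z)+o(1)$.*

Part (b) covers the TTG inequality with any fixed thresholds. Part (c) shows that pointwise improvements of the pooled bounds cannot close the gap. The ratio of widths is
$$\frac{\bar s}{s}=\Big(\sum_j\frac{n_j}n\sigma_j^2\Big)^{1/2}\Big(\sum_j\frac{n_j}n\sigma_j^{-2}\Big)^{1/2}\ge1.$$
It equals one only when the variances agree, and it is unbounded. Table 1 gives examples.

| $\sigma_2/\sigma_1$ | Theorem 1 | Gaffke, ZD | TTG, as in (1) |
|---|---|---|---|
| 1 | 1.64 | 1.64 | 2.72 |
| 3 | 1.64 | 2.74 | 4.53 |
| 10 | 1.64 | 8.31 | 13.72 |

Table 1: Limiting widths of 95% lower bounds, in units of $s$, for two equally large samples from fixed bounded laws. In the last column, $c$ is an upper bound on the observations.

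### Policies with Infinite Variance

The bound also discounts policies with power-law tails, without being told which they are.

**Proposition 1.** *To the setting of Theorem 2, add a fixed number of further i.i.d. groups with $n_j\to\infty$. In each, let $X^{(j)}/\mu$ have a fixed nonnegative law with mean $1$ and $\Pr(X^{(j)}/\mu>x)\sim C_jx^{-\beta_j}$, where $C_j>0$ and $1<\beta_j<2$. Suppose that $s=o(\mu n_j^{1/\beta_j-1})$. Then the bound computed from all groups satisfies*
$$\mu_-\ge\hat\mu-zs-o_P(s),$$
*where $\hat\mu$ and $s$ refer to the original groups.*

For fixed laws and comparable sample sizes, the condition on $s$ holds automatically. The bound then falls short of $\mu$ by $O_P(n^{-1/2})$, whereas the pooled mean fluctuates at the larger order $n^{1/\beta-1}$, with $\beta=\min_j\beta_j$.

### Held-Out Data

For fixed laws with finite variance, one can learn the weights on a vanishing fraction of the data and discard that fraction. Under (7) this fails, even when the fraction is chosen adaptively.

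Consider two policies with $N$ returns each. A *hold-out rule* reads returns one at a time, stops after $m_j<N$ returns of policy $j$, and outputs $a\in[0,1]$. The means of the unread returns receive weights $a$ and $1-a$. The resulting conditional standard error is
$$s_{\rm ho}=\Big(\frac{a^2\sigma_1^2}{N-m_1}+\frac{(1-a)^2\sigma_2^2}{N-m_2}\Big)^{1/2}.$$

**Proposition 2.** *Suppose that a sequence of hold-out rules has $s_{\rm ho}/s\to1$ in probability when both laws are uniform on $\{0,2\}$. Then there are laws satisfying (7) and numbers $r_N\to\infty$ such that*
$$\liminf_{N\to\infty}\Pr(s_{\rm ho}\ge r_Ns)\ge\tfrac12 .$$

So no way of sizing the held-out set is efficient throughout the class on which Theorem 1 is efficient.

## Conclusion and Future Work

Behavior policies can be weighted using the returns that are being evaluated, provided the weights are cautious. The resulting bound holds at every sample size and needs no thresholds or held-out data. For a fixed number of policies satisfying (7), it is first-order optimal.

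This optimality concerns bounds that use only the importance weighted returns and their policy labels. Estimators that use more of the problem's structure can do better (Kallus, Saito, and Uehara 2021). Very small groups give weak scores and should be merged beforehand, and we have not treated a growing number of groups. Finally, a cautious rule cannot discount a policy because its returns are low. A group that has missed much of its mean can therefore loosen the bound, although it cannot invalidate it.

## Appendix

### Proof of Lemma 1

We follow Zhu and Duchi (2026), with a shorter last step. The cases $\alpha=0$ and $\alpha=1$ hold because $D_0=0$, $p>0$, and $D_1=1$. Let $0<\alpha<1$, and note that $\Pi_y'=\sum_iy_i\Pi_{y_{-i}}$. If $y^*\le0$, then $D_\alpha(y)=\alpha\Pi_y(1)\ge0$, as required.

Otherwise, put
$$A_i=\int_0^1\Pi_{y_{-i}},\qquad B_i=\int_{-1/y^*}^0\Pi_{y_{-i}},\qquad p_i=\frac{B_i}{A_i+B_i}.$$
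Then $\sum_iy_iB_i=1$ and $\sum_iy_i(A_i+B_i)=\Pi_y(1)\ge0$. If $y_i\le y_l$, comparing the one factor that differs gives $A_i\ge A_l$ and $B_i\le B_l$. Hence $p_i\le p_l\le p(y)$.

The second integral in $h_\alpha(y_{-i})$ equals $B_i$ if $y_i\le0$ and is at least $B_i$ if $y_i>0$. Therefore
$$D_\alpha(y)\ge\alpha+\sum_iy_i\min\{\alpha A_i,(1-\alpha)B_i\}=\sum_iy_i(A_i+B_i)\min\{\alpha,p_i\}.$$
If $p(y)\le\alpha$, the last sum is $\sum_iy_iB_i=1$. In every case, the ordering of the $p_i$ shows that it is at least $\Pi_y(1)\min_{i:y_i>0}\min\{\alpha,p_i\}\ge0$. ■

### Proof of the Claim in Remark 1

We first show that, when $y^*>0$,
$$p(y)\le1/\Pi_{y_{-i^*}}(t)\qquad\text{for every }t\in(0,1].\tag{8}$$
We may assume that $\lambda=\ln\Pi_{y_{-i^*}}(t)>0$. By concavity, $\ln\Pi_{y_{-i^*}}(v)$ is at least $\lambda v/t$ on $[0,t]$ and at most $\lambda v/t$ on $[-1/y^*,0]$. So the integral over $[-1/y^*,0]$ is at most $t/\lambda$, and the integral over $[0,1]$ is at least $t(e^\lambda-1)/\lambda$. This gives (8).

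Scale so that $c=1$, and let $u>0$ be smaller than (1). Put $\ell=\ln(2/\delta)>1$, $\Delta=\tilde\mu-u$, and $q=\sum_i(\tilde X_i-\tilde\mu)^2\le n/4$. Then
$$(n-1)\Delta>\sqrt{2\ell q(1-1/n)}+\tfrac73\ell\ge\sqrt{2\ell q}+\ell,$$
because the two square roots differ by at most $\sqrt{2\ell q}/n\le\ell$. Since
$$\inf_{0<\eta<1}\Big\{\frac\ell\eta+\frac{\eta q}{2(1-\eta)}\Big\}=\ell+\sqrt{2\ell q},$$
some $\eta\in(0,1)$ satisfies $(n-1)\eta\Delta-\eta^2q/(2(1-\eta))>\ell$.

Let $y_i=\tilde X_i/u-1$ and $t=\eta u/(1-\eta\Delta)\in(0,1]$. Then
$$1+ty_i=\frac{1+\eta(\tilde X_i-\tilde\mu)}{1-\eta\Delta}.$$
Each numerator is at most $2$, and $\ln(1+x)\ge x-x^2/(2(1-\eta))$ for $x\ge-\eta$. Hence
$$\ln\Pi_{y_{-i^*}}(t)\ge(n-1)\eta\Delta-\frac{\eta^2q}{2(1-\eta)}-\ln2>\ln(1/\delta).$$
By (8), $p(y)<\delta$. Undoing the truncation cannot increase $p$, so $Z_1(u)>z$. This holds for every such $u$, so $\mu_-$ is at least (1). ■

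### Proof of Theorem 2

**Lemma 4.** *Consider vectors $y$ with entries in $[-1,\infty)$ such that $\|y\|\to\infty$, $\max_i|y_i|=o(\|y\|)$, and $\sum_iy_i/\|y\|\to x\in\mathbb R$. Then $p(y)$ and $p_G(y)$ both tend to $1-\Phi(x)$.*

Expansions of this kind underlie the i.i.d. results of Ming et al. (2026) and Zhu and Duchi (2026).

*Proof.* Eventually $y^*>0$, since otherwise $|\sum_iy_i|\ge\|y\|^2$. Let $f(v)=\Pi_{y_{-i^*}}(v/\|y\|)$ on $[-\|y\|/y^*,\|y\|]$, and let $f=0$ elsewhere. Expanding the logarithm shows that $f(v)\to e^{vx-v^2/2}$ locally uniformly. Choose $v_0>0$ such that eventually $f(\pm v_0)\le1/e$. Log-concavity and $f(0)=1$ give $f(v)\le e^{-|v|/v_0}$ for $|v|\ge v_0$. Dominated convergence in (2) proves the claim for $p$. For $p_G$, Lindeberg's theorem gives $(\sum_iy_iE_i-E_0)/\|y\|\Rightarrow N(x,1)$. ■

Rescale so that $\mu=1$. Put $b_j=n_js_j\to\infty$ and $\zeta_j=(\bar X_j-1)/s_j$. Lindeberg's condition has the standard consequences
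$$\zeta_j\Rightarrow N(0,1),\qquad\max_{i\in I_j}|X_i-1|=o_P(b_j),\qquad\sum_{i\in I_j}(X_i-1)^2=b_j^2(1+o_P(1)).$$
It also gives $(1-o(1))\sigma_j^2\le\varepsilon b_j\,\mathbb E|X^{(j)}-1|\le2\varepsilon b_j$ for every $\varepsilon>0$. Thus $s_j=\sigma_j^2/b_j\to0$ and $n_j\to\infty$.

*Part (a).* For fixed $v$, Lemma 4 and the tightness of $\zeta_j$ yield
$$Z_j(1-vs_j)=\zeta_j+v+o_P(1).\tag{9}$$
By monotonicity, this is uniform over bounded $v$. Write $u=1-\Delta$. Within group $j$,
$$\sum_iX_i(X_i-u)=\sum_i(X_i-1)^2+b_j\zeta_j+\Delta n_j\bar X_j .$$
Since $n_j/b_j^2=1/(s_jb_j)$, we obtain, uniformly in $0<u\le2$,
$$(s_jW_j(u))^{-2}=1+o_P(1)\,(1+|\Delta|/s_j).\tag{10}$$
Let $\zeta=\sum_j(s/s_j)\zeta_j=(\hat\mu-1)/s$, which is asymptotically standard normal. As $s\le s_j$, equations (9) and (10) show that for each fixed $M$,
$$S(1-\Delta)=\zeta+\Delta/s+o_P(1)\qquad\text{uniformly over }|\Delta|\le Ms.\tag{11}$$

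It remains to reject all candidates with $Ms\le\Delta<1$. Fix $C$, put $C'=C+z+1$, and take $M>\sqrt k\,(C'+4kC'^2)$. On the event $\max_j|\zeta_j|\le C$, the following statements hold for all such $\Delta$, outside an event of vanishing probability.

- If $\Delta\ge C's_j$, then $Z_j(u)\ge z$, by (9) and monotonicity.
- If $\Delta<C's_j$, then $Z_j(u)-z\ge-C'$ and $W_j(u)\le2/s_j\le2C'/\Delta$.
- The group with the smallest $s_j$ has $\Delta/s_j\ge M/\sqrt k>1$. For this group, $Z_j(u)-z\ge M/\sqrt k-C'$, and (10) gives $W_j(u)\ge1/(2\Delta)$.

Together they give
$$\sum_jW_j(u)\big(Z_j(u)-z\big)\ge\frac{M/\sqrt k-C'-4kC'^2}{2\Delta}>0.$$
Since $\sum_jW_j(u)\ge\|W(u)\|$, we conclude that $S(u)>z$. On the same event, $|z-\zeta|\le M-1$, so (11) gives $\mu_-=1-s(z-\zeta)+o_P(s)$. Letting $C\to\infty$ proves (a).

*Part (b).* We use the standard local likelihood argument (van der Vaart 1998, Chapters 15 and 25). Choose $\varepsilon\to0$ so slowly that (7) still holds. Obtain $\psi_j$ by clipping $X^{(j)}-1$ to $[-\varepsilon b_j,\varepsilon b_j]$ and subtracting the mean. Then $|\psi_j|\le2\varepsilon b_j$, and both $\mathbb E[\psi_j^2]$ and $\mathbb E[\psi_jX^{(j)}]$ equal $\sigma_j^2(1+o(1))$.

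Put $\lambda_j=ts/\mathbb E[\psi_jX^{(j)}]$. Then $\lambda_j\psi_j\to0$ uniformly, so $1-\lambda_j\psi_j$ is eventually a probability density with respect to the law of $X^{(j)}$. Let $Q$ be the product of these tilted laws. Under $Q$, every observation has mean $1-ts$, so validity gives $Q(L>1-ts)\le\delta$.

Also $\sum_jn_j\lambda_j^2\mathbb E[\psi_j^2]\to t^2$. The log-likelihood ratio of $Q$ therefore converges under the original law to $N(-t^2/2,t^2)$. Hence the two laws are mutually contiguous, and the Neyman–Pearson lemma gives (b).

*Part (c).* The pooled sample also satisfies Lindeberg's condition. Lemma 4 gives the analog of (9), with $\bar s$ in place of $s_j$, for both p-values. Monotonicity then gives the stated expansion.

Let $L_0$ be either pooled bound, and let $L\ge L_0$ be valid. The tilted laws satisfy (7), because their densities tend uniformly to one. Applying the expansion under $Q$ gives $Q(L_0>1-ts)\to\delta$. Hence $Q(L>1-ts\ge L_0)\to0$. By contiguity, the same holds under the original law, which proves (c). ■

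### Proof of Proposition 1

Let $\mu=1$. For an added group, put $b_j=n_j^{1/\beta_j}$ and $s_j=b_j/n_j$. The classical limit theorems for power-law tails give
$$\sum_i(X_i-1)=O_P(b_j),\qquad\sum_i(X_i-1)^2=O_P(b_j^2),\qquad b_j/\max_iX_i=O_P(1).$$
For $0<u\le1+s_j$, we have $\sum_iX_i(X_i-u)\ge(\max_iX_i-1)^2-O_P(b_j)$. So $W_j(u)=O_P(1/s_j)$ uniformly on this range.

Fix $v$, let $u=1-vs_j$ and $y_i=X_i/u-1$, and put
$$x=b_j^{-1}\sum_{i\ne i^*}y_i=v+O_P(1),\qquad q=b_j^{-2}\|y\|^2=O_P(1).$$
Up to $o_P(1)$, these $O_P(1)$ terms do not depend on $v$. The function $f(t)=\Pi_{y_{-i^*}}(t/b_j)$ is at most $e^{tx}$ on $[-b_j/y^*,0]$, an interval of length $O_P(1)$. Once $b_j\ge2$, it is at least $e^{tx-t^2q}$ on $[0,1]$.

Taking $v=-1$ in (2) now shows that $Z_j(u)\ge-O_P(1)$ uniformly over $u\le1+s_j$. For large fixed $v$, (8) gives $p(y)\le e^{q-x}<\delta$ with probability close to one. In that case $Z_j(1-\Delta)>z$ for all $\Delta\ge vs_j$.

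Consequently, with probability arbitrarily close to one, there is a constant $C''$ such that $W_j(u)(Z_j(u)-z)\ge-C''/\Delta$ for all $u=1-\Delta\in(0,1)$. The rejection of candidates with $\Delta\ge Ms$ in Theorem 2(a) therefore goes through with a larger $M$. For $|\Delta|\le Ms$, the added groups have $sW_j(u)=o_P(1)$ and scores bounded below in probability. So (11) holds with $\ge$ in place of equality, and the claim follows. ■

### Proof of Proposition 2

Let $P_0$ be uniform on $\{0,2\}$. When both laws are $P_0$, we have $s^2=1/(2N)$ and $s_{\rm ho}^2\ge1/(2N-m_1-m_2)$. The hypothesis forces $m_1+m_2=o_P(N)$. Choose integers $m\to\infty$ with $m=o(N)$ and $\Pr(m_1+m_2\le m)\to1$. For one of the two policies, with probability at least $1/2-o(1)$, the rule stops within $m$ readings and gives that policy weight at least $1/2$.

Put $\eta=(mN)^{-1/2}$ and $r=(m\eta)^{-1/4}$. Then $N\eta\to\infty$, $r\to\infty$, and $mr^2\eta\to0$. Change that policy's law to $P_1$, which has mass $\eta$ at $r/\sqrt\eta$, mass $(1-r\sqrt\eta)/2$ at $2$, and the rest at $0$. Its mean is $1$, and its variance is $r^2+1-2r\sqrt\eta$, which is eventually at least $r^2$. Its largest value is $o(r\sqrt N)$, so (7) holds.

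The squared Hellinger distance between $P_0$ and $P_1$ is $O(r^2\eta)=o(1/m)$. The law of the first $m$ returns of each policy therefore changes by $o(1)$ in total variation. So the event above still has probability at least $1/2-o(1)$. On it, $s_{\rm ho}\ge r/(2\sqrt N)$, while $s\le1/\sqrt N$. Take $r_N=r/2$. ■
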